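# The Exact False Discovery Rate Bound for the Weighted Two Stage Procedure under Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Benjamini and Heller proposed testing clusters of spatial locations with a weighted two stage procedure, which applies the weighted Benjamini–Hochberg procedure at level $\alpha=q/(1+q)$ and then repeats it with an estimate of the total null weight. They proved that the weighted false discovery rate (WFDR) is at most $q$ for independent clusters, and conjectured the same under positive dependence. We determine the exact worst case under positive regression dependence on the true nulls (PRDS), in the original sense of Benjamini and Yekutieli. For any number of hypotheses, any fixed weights and any alternatives, the WFDR is at most $4\alpha/3$. For $\alpha\le1/2$ this is the supremum over such problems, even with equal weights. Hence $\alpha=3q/4$ gives finite sample control at level $q$ under PRDS, and for $q<2/3$ no larger $\alpha$ does so in general. The original choice of $\alpha$ has worst case $4q/\{3(1+q)\}$, so the conjecture holds under PRDS exactly when $q\ge1/3$.

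**Key words:** Adaptive procedures, FDR, multiple testing, positive regression dependence, spatial signals, weighted testing procedures.

## 1 Introduction

Suppose that a spatial signal is observed with Gaussian noise, and that its domain has been divided in advance into $m$ clusters. Each cluster is tested for the presence of signal and carries a weight, such as its size. The goal is to control the expected fraction of the rejected weight that belongs to clusters without signal. This is the weighted false discovery rate (WFDR) of Benjamini and Hochberg (1997).

When many clusters contain signal, power can be gained by estimating the weight of the null clusters. For this purpose Benjamini and Heller (2007) extended the two stage procedure of Benjamini et al. (2006) to arbitrary weights. Their Theorem 3.1 gives WFDR control for independent test statistics. Neighboring clusters, however, are usually positively correlated. The non-adaptive procedure remains valid under the PRDS condition (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). Benjamini and Heller conjectured that the adaptive one does too, as the simulations of Benjamini et al. (2006) suggested.

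The closest result known to us is that of Blanchard and Roquain (2009). They obtain control at level $q$ under PRDS for modified two stage procedures. Their main example runs the first stage at $q/4$ and the second at $q/2$, and also enlarges the estimate of the null proportion. He and Sarkar (2013) improve such procedures under further assumptions that allow the use of pairwise correlations. A different line of work enlarges the Benjamini–Hochberg (BH) rejection set under PRDS (Solari and Goeman, 2017; Goeman, 2026), but does not bound the error rate of the two stage procedure.

We bound the error rate of the two stage procedure itself, with its original estimator. If it is run at level $\alpha$, then under PRDS its WFDR is at most $4\alpha/3$, and for $\alpha\le1/2$ the constant cannot be reduced. Thus independence can be replaced by PRDS in the theorem of Benjamini and Heller, provided $q/(1+q)$ is replaced by $3q/4$.

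Section 2 gives the definitions and section 3 the results. Section 4 presents the main tool, an inequality for mixtures of data dependent thresholds. The mixture we need is constructed in the appendix.

## 2 The Weighted FDR and Positive Dependence

Let $P=(P_1,\dots,P_m)$ be the p-values and $I_0$ the set of true null hypotheses. Throughout, $\Pr(P_i\le t)\le t$ for $i\in I_0$ and $t\ge0$. The weights $w_i>0$ are fixed, and we scale them to sum to one.

**Definition 2.1.** *The weighted FDR of a procedure with rejection set $\mathcal R$ is*
$$\mathrm{WFDR}=E\left[\frac{\sum_{i\in\mathcal R\cap I_0}w_i}{\sum_{i\in\mathcal R}w_i}\right],\qquad 0/0=0 .$$

Equal weights give the FDR of Benjamini and Hochberg (1995).

**Definition 2.2** (Benjamini and Yekutieli, 2001). *The vector $P$ is PRDS on $I_0$ if, for each $i\in I_0$, the conditional laws of $P$ given $P_i=u$ can be chosen so that $\Pr(P\in D\mid P_i=u)$ is nondecreasing in $u$ for every increasing Borel set $D$.*

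Independent p-values are PRDS. So are the one-sided p-values of cluster averages with known variances, if the Gaussian noise has nonnegative covariances. Indeed, conditioning on a larger value of one average shifts the other averages upward and leaves their conditional covariance unchanged.

## 3 Controlling the Weighted FDR under Dependence

Write
$$G(t)=\sum_{i=1}^m w_iI_{\{P_i\le t\}},\qquad \rho(c)=\max\{u\in[0,1]:G(cu)\ge u\}.$$
The weighted BH procedure at level $c>0$ rejects the hypotheses with $P_i\le c\rho(c)$. Their total weight is $G(c\rho(c))=\rho(c)$. This weight is nondecreasing in $c$ and nonincreasing in each p-value.

**Procedure 3.1.** *The weighted two stage procedure run at level $\alpha\in(0,1)$:*

1. *Apply the weighted BH procedure at level $\alpha$, and let $r=\rho(\alpha)$ be the rejected weight.*
2. *If $r=1$, reject all hypotheses. Otherwise report the rejections of the weighted BH procedure at level $\alpha/(1-r)$.*

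Procedure 3.2 of Benjamini and Heller (2007) is the case $\alpha=q/(1+q)$.

**Theorem 3.1.** *If $P$ is PRDS on $I_0$, then for every $m$, all weights and every $\alpha\in(0,1)$, procedure 3.1 satisfies*
$$\mathrm{WFDR}\le\tfrac43\,\alpha .$$

The proof is given in section 4 and the appendix. A simple two state mixture shows that the bound is sharp. Mixtures of this kind also appear in worst case studies of the BH procedure, such as Li and Zhang (2026).

**Theorem 3.2.** *The supremum of the WFDR of procedure 3.1 over $m$ and over PRDS distributions is at least $\min(4\alpha/3,2/3)$, even with equal weights and uniform null p-values. In particular it equals $4\alpha/3$ for $\alpha\le1/2$.*

*Proof.* Fix $0<u<\min(2\alpha,1)$ and take $m=3n$ equal weights. Let $n$ hypotheses be false, with p-values zero. With probability $u$ draw the $2n$ null p-values independently from $U(0,u)$, and otherwise draw them independently from $U(u,1)$. Each null p-value is uniform. Its value identifies the component, and the two components are stochastically ordered, so PRDS holds.

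In the first component, $G(\alpha/2)$ converges in probability to $\frac13+\frac23\min\{1,\alpha/(2u)\}>\frac12$. Thus $r\ge1/2$ with conditional probability tending to one. In that event either $r=1$ or the second level is at least $2\alpha>u$, so all hypotheses are rejected. Hence $\liminf_n\mathrm{WFDR}\ge2u/3$. Now let $u\uparrow\min(2\alpha,1)$. $\square$

**Corollary 3.1.** *Let $0<q<1$, and consider all problems in which $P$ is PRDS on $I_0$.*

1. *Procedure 3.1 with $\alpha=3q/4$ controls the WFDR at level $q$. If $q<2/3$, no larger $\alpha$ does so for all these problems.*
2. *With $\alpha=q/(1+q)$, the supremum of the WFDR is $4q/\{3(1+q)\}$. It is at most $q$ if and only if $q\ge1/3$.*

For example, the original procedure at $q=0.05$ has worst case WFDR $4/63\approx0.0635$. Running it at $\alpha=0.0375$ restores the level $0.05$.

For equal weights, the procedure with $\alpha=3q/4$ always rejects everything rejected by the Blanchard–Roquain procedure described in section 1. The second level of the latter is
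$$\frac{q/2}{1-\sqrt{(2r_0-1)_+}},\qquad r_0=\rho(q/4).$$
Since $\sqrt{(2r_0-1)_+}\le r_0\le r$, our second level is at least $3/2$ times as large.

## 4 Mixtures of Thresholds

The usual tool under PRDS is the inequality $E[I_{\{P_i\le S\}}/S]\le1$. It holds for a true null and a threshold $S$ that is nonincreasing in $P$ (Blanchard and Roquain, 2008; Ramdas et al., 2019). We extend it to mixtures of thresholds whose mixing weights also depend on the data. In the language of Vovk and Wang (2021), such a mixture is, after normalization, a data dependent calibrator.

Let $\mu_p$, $p\in[0,1]^m$, be a measurable family of measures on $[0,\infty]$, each of total mass $M$. For $t>0$ put
$$U(t,p)=\int(1-t/S)_+\,\mu_p(dS),$$
where the integrand is $0$ at $S=0$ and $1$ at $S=\infty$. Call the family *monotone* if $U(t,p)$ is nonincreasing in $p$ for every $t>0$. This allows part of the mass to move to a smaller threshold as $p$ decreases, provided the rest moves far enough the other way.

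**Lemma 4.1.** *If $P$ is PRDS on $I_0$ and the family $\mu_p$ is monotone, then for $i\in I_0$*
$$E\int_{(0,\infty)}\frac{I_{\{P_i\le S\}}}{S}\,\mu_P(dS)\le M .$$

*Proof.* Let $\varphi(u,p)=\int_{(0,\infty)}S^{-1}I_{\{u\le S\}}\,\mu_p(dS)$. This function is nonincreasing in $u$, so for $0<\epsilon<u$
$$\epsilon\varphi(u,p)\le\int_{u-\epsilon}^u\varphi(t,p)\,dt=U(u-\epsilon,p)-U(u,p).$$
Let $\chi$ be the quantile function of $P_i$, and let $E_u$ denote expectation given $P_i=\chi(u)$. Since $\chi(u)\ge u$,
$$E\varphi(P_i,P)\le\int_0^1E_u\varphi(u,P)\,du .$$
Put $K(u)=E_uU(u,P)\in[0,M]$. PRDS and monotonicity give $E_uU(u-\epsilon,P)\le K(u-\epsilon)$. Therefore
$$\int_\epsilon^1E_u\varphi(u,P)\,du\le\frac1\epsilon\int_\epsilon^1\{K(u-\epsilon)-K(u)\}\,du\le\frac1\epsilon\int_0^\epsilon K(u)\,du\le M .$$
Letting $\epsilon\downarrow0$ completes the proof. $\square$

Let $\pi=\sum_{i\in I_0}w_i$ be the null weight, and let $Q$ be the ratio in definition 2.1 for procedure 3.1. For $\pi>0$ put
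$$F_0(t)=\frac1\pi\sum_{i\in I_0}w_iI_{\{P_i\le\alpha t/\pi\}} .$$

**Proposition 4.1.** *If $0<\pi<1$, there is a monotone family of total mass $4/3$ such that, for every value of $P$,*
$$Q\le\pi\int_{(0,\infty)}\frac{F_0(S)}{S}\,\mu_P(dS).\tag{1}$$

This is a deterministic statement, proved in appendix A. The family depends on $\pi$, but it is used only in the proof.

*Proof of theorem 3.1.* If $\pi=0$ there is nothing to prove. If $\pi=1$, then $Q=I_{\{r>0\}}$, which equals $G(\alpha r)/r$ when $r>0$. Lemma 4.1 with a unit mass at $\alpha r$ gives $EQ\le\alpha$.

If $0<\pi<1$, multiply the thresholds in proposition 4.1 by $\alpha/\pi$, which preserves monotonicity. By lemma 4.1 the integral in (1) has expectation at most $4\alpha/(3\pi)$. $\square$

## 5 Discussion

Under PRDS the weighted two stage procedure has a guarantee that does not depend on the number of clusters, their weights or the strength of the correlations. With $\alpha=3q/4$, its second level exceeds $q$ as soon as the first stage rejects more than a quarter of the total weight. In that event it rejects everything that the weighted BH procedure rejects at level $q$. For sparse signals it may reject less, so it complements the uniform improvements of BH mentioned in section 1.

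Lemma 4.1 conditions on $P_i=u$, as in the original definition of PRDS. We make no claim for the weaker definition that conditions on $P_i\le u$. The least favorable distributions in theorem 3.2 are not Gaussian, and a smaller constant may hold for Gaussian fields. Finally, our results concern the testing of clusters. Applying them to the trimming stage of Benjamini and Heller would require establishing validity and PRDS for the conditional p-values used there.

## A Appendix: Proof of Proposition 4.1

The mixture puts mass $1/3$ at the first stage threshold. The remaining unit mass is shared between the second stage threshold and intermediate thresholds. We define it in A.1, prove monotonicity in A.2, and establish (1) in A.3–A.5.

### A.1 The construction

Let $b=1-\pi$, and let $R\ge r$ be the weight finally rejected. If $r=0$, then $R=Q=0$ and we put all the mass at $0$. Assume from now on that $r>0$. Define $x\le y\le1$ and $s$ by
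$$r=b+\pi x,\qquad R=b+\pi y,\qquad s=1-r=\pi(1-x).$$
In units of $\alpha/\pi$, the thresholds of the two stages are
$$T_1=\pi r,\qquad T_2=R/(1-x),$$
with $T_2=\infty$ if $r=1$. Thus $Q=\pi F_0(T_2)/R$.

Put $F(t)=\{G(\alpha t/\pi)-b\}/\pi$. Then $F(T_1)=x$ and $F(T_2)=y$. The difference $F_0-F$ is nonnegative and nonincreasing, because $\pi\{F_0(t)-F(t)\}$ is the weight of the false nulls with $P_i>\alpha t/\pi$. Set
$$\xi=1/T_2,\qquad g=y/R\le1,\qquad e=y\xi=g(1-x),\qquad d=1-x-e\ge0 .$$
From $R\xi=1-x$ we get
$$\xi=\frac{1-x-\pi e}{b}=e+\frac db\ \ge\ 1-x.\tag{2}$$

Let $\theta=\pi/(4-3\pi)$, and choose constants $\gamma$ and $k$ as follows.

| Case | Range of $\pi$ | $\gamma$ | $k$ |
|---|---|---|---|
| I | $(0,1/2]$ | $11/12$ | $1/3$ |
| II | $(1/2,2/3]$ | $5/6$ | $1/3$ |
| III | $(2/3,1)$ | $9b/(9b+1)$ | $3\theta^2$ |

In all three cases
$$k\le4(1-\gamma)\le\frac{4\gamma}{9b},\qquad \frac{3\gamma}4+\frac{\gamma}{9b}\le1.\tag{3}$$
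Cases I and II follow by substitution. In case III we have $\gamma/(9b)=1-\gamma=1/(9b+1)$, and $k(9b+1)\le3(1+9b)/(1+3b)^2\le27/8$.

*The mass at $T_2$.* Let $\ell(\xi)=\gamma(6+4\xi)/9$. Let $\psi(x)=1$, except that in case III with $s\le1/2$
$$\psi(x)=\frac{9C(1+s)}{10-4x},\qquad C=\frac{12\pi+4}{27\pi}.$$
This exception occurs only for $x>1/4$. The function $\psi$ is continuous, and on the exceptional range
$$\frac{d}{dx}\log\psi=\frac2{5-2x}-\frac{\pi}{1+s}\le0.\tag{4}$$
Put $A=\min\{1,\psi(x)\ell(\xi)\}$.

*The intermediate thresholds.* Let $\lambda=(k-4\gamma/9)_+$ and
$$B(u)=1-\gamma-k/4+\lambda(u-3/4),\qquad 3/4\le u\le1 .$$
Set $B(u)=0$ for $u<3/4$ and $B(u)=B(1)$ for $u>1$. By (3), $B$ is nonnegative and nondecreasing. For $j>0$ define
$$\kappa_j=\inf\{u:B(u)\ge j\},\qquad Z_j=\sup\{t\in(0,T_2]:F(t)\ge\kappa_jt\},$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Thus $\kappa_j\ge3/4$. Finally let
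$$\nu=\max\Big\{T_1,\frac2{3+4\xi}\Big\},\qquad S_j=\max(\nu,Z_j),$$
and, with $\delta_S$ denoting a unit mass at $S$,
$$\mu_p=\tfrac13\delta_{T_1}+A\,\delta_{T_2}+\int_0^{1-A}\delta_{S_j}\,dj .$$
The total mass is $4/3$, and $T_1\le\nu\le S_j\le T_2$.

### A.2 Monotonicity

**Lemma A.1.** *The family $\mu_p$ is monotone.*

*Proof.* Let $p\le p'$ coordinatewise, and mark quantities computed at $p'$ with a prime. We may assume $r'>0$. Each of $x,R,T_1,T_2,F,\nu,S_j$ is at least its primed counterpart, and $A\le A'$. We first show that
$$A(1-t\xi)_+\ge A'(1-t\xi')_+\qquad\text{for }t\ge\nu.\tag{5}$$
We may assume $t\xi'<1$. It suffices to show that $\Phi=\psi(x)\ell(\xi)(1-t\xi)$, with $\xi=(1-x)/R$, does not decrease along the path $(x',R')\to(x',R)\to(x,R)$. In the rest of this argument $x,R,\xi,s$ denote the current values on the path.

Along the path $\xi$ is nonincreasing, and
$$t\xi<1,\qquad t\ge\frac2{3+4\xi},\qquad t\ge\pi(1-s).$$
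Consequently
$$\Delta(\xi):=-\frac{\partial}{\partial\xi}\log\{\ell(\xi)(1-t\xi)\}=\frac t{1-t\xi}-\frac2{3+2\xi}\ge0 .$$
This settles the parts of the path on which $\psi$ is constant.

On the remaining part, $R$ is fixed and $s\le1/2$. Since $\Delta$ is increasing, (2) gives $\Delta(\xi)/R\ge\Delta(\xi)\ge\Delta(1-x)$. By (4),
$$\frac{\partial}{\partial x}\log\Phi\ge\frac t{1-t(1-x)}-\frac\pi{1+s}.$$
The right side is nonnegative because $t(1+2s)\ge\pi(1-s)(1+2s)\ge\pi$. This proves (5).

Now let
$$V(t)=A(1-t\xi)_++\int_0^{1-A}(1-t/S_j)_+\,dj,$$
and let $V'$ be its counterpart at $p'$. For $t\ge\nu$ we have $V(t)\ge V'(t)$, by (5), $1-A\ge1-A'$ and $S_j\ge S_j'$. On $[0,\nu]$ the function $V$ is affine, $V'$ is convex, and both equal $1$ at $0$. So $V\ge V'$ there too. The remaining term of $U$ is $\frac13(1-t/T_1)_+$, and $T_1\ge T_1'$. $\square$

### A.3 Reduction of inequality (1)

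If $j\le B(e)$, then $\kappa_j\le e$ and $S_j=T_2$. So the last two terms of $\mu_p$ put mass at least $\Gamma=\min\{1,A+B(e)\}$ at $T_2$. Write $W=1-4x$.

**Lemma A.2.** *Let $x\le1/4$. Then $1-\Gamma\le4(1-\gamma)x_+$ if $e<3/4$, and $1-\Gamma\le kx_+$ if $e\ge3/4$.*

*Proof.* Here $\psi=1$. If $e<3/4$, then (2) gives
$$\xi\ge\frac34+\frac W{4b}.\tag{6}$$
Hence, by (3), $\ell(\xi)\ge\gamma+\gamma W/(9b)\ge1-4(1-\gamma)x$.

If $3/4\le e\le1$, then (2) and (3) give
$$\ell(\xi)+B(e)\ge1-\frac k4+k\Big(e-\frac34\Big)+kd=1-kx .$$
If $e>1$, then $\xi>1$ and $\ell(\xi)+B(e)\ge\ell(1)+B(1)\ge1$. $\square$

For $x\le0$ the lemma gives $\Gamma=1$. Since $T_2\le R$ in this case, (1) follows.

For $x>0$ it suffices to prove
$$J:=\int\frac{F(S)}S\,\mu_p(dS)\ge g,\tag{7}$$
where the integrand is zero at $S=\infty$. To see this, note that $F\le y$ on the support of $\mu_p$, so (7) implies $\int S^{-1}\mu_p(dS)\ge1/R$. As $F_0-F$ is nonnegative and nonincreasing,
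$$\int\frac{F_0(S)}S\,\mu_p(dS)\ge\frac yR+\frac{F_0(T_2)-y}R=\frac Q\pi .$$

For $x>0$ put $H=x/T_1$ and $\omega=x/\nu\le H$. We have $F(\nu)\ge x$. Also $F(Z_j)\ge\kappa_jZ_j$ when $Z_j>0$, since $F$ is nondecreasing. Hence
$$F(S_j)/S_j\ge\min(\omega,\kappa_j).\tag{8}$$
We shall also use
$$T_1=\frac{r(1-r)}{1-x}\le\frac1{4(1-x)}.\tag{9}$$

### A.4 Proof of (7) for $0<x\le1/4$

By (2) and (9), $\nu\le1/3$. So $\bar\omega=\min(\omega,3/4)$ satisfies $\bar\omega\ge3x$. Put $\eta=1/(3T_1)-g$, which is nonnegative. By (8),
$$J-g\ge\frac H3+\Gamma e+(1-\Gamma)\bar\omega-g=x\eta-(1-\Gamma)(e-\bar\omega).$$
We may therefore assume $e>\bar\omega$, and must show
$$(1-\Gamma)(e-\bar\omega)\le x\eta.\tag{10}$$
Direct expansion gives
$$1-3T_1=\tfrac34\pi^2W+\big(1-\tfrac32\pi\big)^2.\tag{11}$$
Moreover,
$$\frac1{3T_1}-1\ge kW.\tag{12}$$
For $k=1/3$ this follows from (9). For $k=3\theta^2$ it follows from the identity
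$$1-3T_1-9\theta^2WT_1=\pi^2\Big(\frac{3\theta W}2+\frac{1-3\theta}{4\theta}\Big)^2 .$$

If $e\ge3/4$, then $e-\bar\omega\le W$, $1-\Gamma\le kx$ and $\eta\ge kW$. So (10) holds.

Now let $e<3/4$. Then $\bar\omega=\omega$ and $1-g\ge W/\{4(1-x)\}$.

*Cases I and II.* Here $\eta\ge W/3+W/4$ by (12). The left side of (10) is at most $(2x/3)(3W/4)=xW/2$, which is enough.

*Case III.* By (11),
$$\eta\ge\frac{\pi W}{4r}+\frac W{4(1-x)}=\frac W{4r(1-x)}\ge\frac W{4r}.$$
By lemma A.2 it remains to show
$$\frac{4(e-\omega)}{9b+1}\le\frac W{4r}.\tag{13}$$

Suppose first that $\nu=T_1$. Then (11) gives
$$e-\omega\le\frac{3T_1-4x}{4T_1}\le\frac{(1-3\pi^2/4)W}{4\pi r}.$$
Now (13) follows from $\pi(9b+1)-(4-3\pi^2)=2(3\pi-2)b\ge0$.

Otherwise $\omega=x(3+4\xi)/2$, and (6) gives $e-\omega\le W(3b-2x)/(4b)$. The numbers $\pi(3b-2x)$ and $2r$ have sum $b(3\pi+2)$, and their product is at most a quarter of its square. Thus
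$$4(3b-2x)r\le\frac{b^2(3\pi+2)^2}{2\pi}\le b(9b+1).$$
The last step uses
$$2\pi(9b+1)-b(3\pi+2)^2=(3\pi-2)(3\pi^2-3\pi+2)\ge0 .$$
Again (13) follows.

### A.5 Proof of (7) for $x>1/4$

Let $H_*$ be a number with $3/4\le H_*\le\omega$, to be exhibited below. Write
$$h=H_*-\tfrac34,\qquad v=x-\tfrac14,\qquad a=\psi(x)\big(1-\tfrac49v\big)\le1 .$$
By (8),
$$J\ge\tfrac43H_*-A(H_*-e)-L(H_*),$$
where
$$L(u)=\int_0^\infty(u-\kappa_j)_+\,dj=\int_{3/4}^uB(t)\,dt .$$
The function $L$ is convex, $L(3/4)=0$, and $H_*\le H=x/(\pi r)\le1/\pi$. Therefore $L(H_*)\le\beta h$, where
$$\beta=\frac{L(1/\pi)}{1/\pi-3/4}=B(1)-\frac{\lambda\theta}8 .$$

Next, $g\ge x/r$ because $y\ge x$. Hence
$$0\le H_*-e\le\frac x{\pi r}-\frac{x(1-x)}r=\frac x\pi .$$
By (2), $A\le\gamma a+4\gamma\pi d/(9b)$. Using $H_*-e=h+v+d$, $d=(1-x)(1-g)$ and (3), we obtain
$$A(H_*-e)\le\gamma a(h+v)+(1-g)\Big\{\gamma(1-x)+\frac{4\gamma x(1-x)}{9b}\Big\}\le\gamma a(h+v)+1-g .$$
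Thus $J-g\ge(4/3-\beta)h-\gamma a(h+v)$. It is enough to choose $H_*>3/4$ so that
$$\frac{a(h+v)}h\le\Lambda:=\frac{4/3-\beta}\gamma.\tag{14}$$
In making the choice we use $\omega\ge\min\{H,\,x(7-4x)/2\}$, which follows from (2). Put $z=4v\in(0,3]$.

*Case I.* Here $\beta=0$ and $\Lambda=16/11$. Since $T_1=\pi b+\pi^2x\le(1+x)/4$, we have $H\ge4x/(1+x)\ge x(7-4x)/2$. Take $H_*=x(7-4x)/2$. Then $h=v(5-z)/2$, and
$$\frac{a(h+v)}h=\frac{(9-z)(7-z)}{9(5-z)}\le\frac75<\Lambda .$$
The middle inequality is equivalent to $5z^2\le17z$.

*Case II.* Here $\beta=1/12$ and $\Lambda=3/2$. For $x>1/4$, the expression $T_1=\pi-\pi^2(1-x)$ increases in $\pi$ up to $\pi=2/3$, so $T_1\le(2+4x)/9$. Also $(7-4x)(2+4x)-18=4(4x-1)(1-x)\ge0$. We may therefore take $H_*=9x/(2+4x)$. Then $h=6v/(3+z)$, and
$$\frac{a(h+v)}h=\frac{81-z^2}{54}\le\Lambda .$$

*Case III.* Here $k\ge1/3\ge4\gamma/9$, so $B(1)=1-10\gamma/9$ and
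$$\Lambda=\Big(\frac13+\frac{3\theta^3}8\Big)\Big(1+\frac1{9b}\Big)+\frac{10}9-\frac\theta{18}.\tag{15}$$

Suppose $r\ge1/2$. Then
$$\frac2{7-4x}=\frac{\pi}{3\pi/2+2s}\le\frac\pi{1+2s}\le\pi r,$$
so $\omega=H$ and we take $H_*=H$. We have
$$a=C(2-r),\qquad h=\frac{D(r)}{\pi^2r},\qquad \frac{a(h+v)}h=\frac{C\,N(r)}{D(r)},$$
where
$$N(r)=(2-r)(\pi r^2+br-b),\qquad D(r)=\big(1-\tfrac34\pi^2\big)r-b .$$
Lemma A.3 below gives $h>0$ and (14).

Suppose $r<1/2$, so that $x<1/2$. By (9) and $x\ge1/4$ we may take $H_*=4x(1-x)$. Then $h=v(2-z)$, and
$$\frac{a(h+v)}h=\frac19\Big\{8+(2-z)+\frac7{2-z}\Big\}.$$
This expression increases on $0\le z\le1$, so it is at most its value at $r=1/2$. At that point $4x(1-x)=H$ and $\psi=1$, so the value is $CN(1/2)/D(1/2)$. Lemma A.3 again gives (14).

**Lemma A.3.** *For $2/3<\pi<1$ and $1/2\le r\le1$, we have $D(r)>0$ and $CN(r)/D(r)\le\Lambda$, with $\Lambda$ as in (15).*

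*Proof.* Put $\tau=3\pi-2\in(0,1)$. The function $D$ is affine, with
$$D(\tfrac12)=\frac{\tau(4-\tau)}{24}>0,\qquad D(1)=\frac{4-\tau^2}{12}>0 .$$
Define
$$\tilde N(r)=N(r)+\tfrac13\Big(r-\frac{1+\tau}2\Big)^2\{(2+\tau)r-1+\tau^2\}.$$
The cubic and quadratic terms cancel, so $\tilde N$ is affine. Also $\tilde N\ge N$ for $r\ge1/2$. At the endpoints,
$$n_1:=\frac{\tilde N(1)}{D(1)}=\frac{9+3\tau-\tau^3+\tau^4}{4-\tau^2},\qquad n_2:=\frac{\tilde N(1/2)}{D(1/2)}=\frac{9+\tau^2+2\tau^3}{4-\tau},$$
and
$$(4-\tau)(4-\tau^2)(n_1-n_2)=\tau(1-\tau)^2(3+8\tau+\tau^2)\ge0 .$$
Hence $N\le n_1D$ on $[1/2,1]$. It remains to prove $\Lambda\ge Cn_1$.

Substituting $\theta=(2+\tau)/\{3(2-\tau)\}$ and $b=(1-\tau)/3$ in (15) gives
$$216(1-\tau)\Lambda=336-303\tau+11\tau^2+6\tau^3+\frac{\tau^3(4+16\tau-25\tau^2+6\tau^3)}{(2-\tau)^3}.$$
The cubic in the last numerator is concave on $[0,1]$ and positive at both endpoints, so the last term is nonnegative. On the other side,
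$$216\,Cn_1=\frac{96(27+18\tau+3\tau^2-3\tau^3+2\tau^4+\tau^5)}{8+4\tau-2\tau^2-\tau^3}.$$
Consequently
$$
\begin{aligned}
&216(1-\tau)(8+4\tau-2\tau^2-\tau^3)(\Lambda-Cn_1)\\
&\quad\ge96-216\tau-356\tau^2+938\tau^3-175\tau^4+73\tau^5+90\tau^6\\
&\quad=(2\tau-1)^2(88+190\tau-44\tau^2)+(8-54\tau+96\tau^2)+2\tau^3+\tau^4+73\tau^5+90\tau^6 .
\end{aligned}
$$
The quadratic $8-54\tau+96\tau^2$ has negative discriminant, and the other terms are nonnegative on $[0,1]$. $\square$

This establishes (14) in all cases, and hence (7) and (1). Together with lemma A.1 it proves proposition 4.1. $\square$
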